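# The Number of Components in Spectral $k$-Support and Cluster Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral $k$-support norm of McDonald, Pontil and Stamos is the least total Frobenius norm of components of rank at most $k$ that add up to a given matrix. We determine how many components this takes. For matrices whose shorter side is $r$, exactly $\max(k,r-k)+1$ are needed in the worst case. The same number governs the spectral box-norm, or cluster norm. With only $m$ components, where $1\ll r/k\ll m\ll r$, the spectral $k$-support norm is overestimated by a worst case factor of $1+(\frac32-\sqrt2+o(1))\frac{r}{mk}$. More generally, for every spectral $\Theta$-norm whose parameter set is a permutahedron, an elementary test gives the number of components up to an additive error of two. Equivalently, we find the Carathéodory number of every Schur–Horn orbitope to within two. This number can be bounded independently of the dimension, which never happens for the vector norms.

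## 1. Introduction

We study the length of the decompositions that underlie the $\Theta$-norms, a family of regularizers given by an infimum of quadratics. McDonald, Pontil and Stamos (2015) show that when the parameter set is a polytope, the vector norm is an infimal convolution with one term for each vertex. For the $k$-support norm these terms are $k$-sparse vectors. They then pass to matrices, and prove that the unit ball of the spectral $k$-support norm is generated by matrices of rank at most $k$.

These descriptions do not say how many terms are needed. That number is the width, in blocks, of an exact factorized form of the regularizer. It also limits any algorithm that builds a solution one component at a time. For the trace norm, the singular value decomposition is optimal, and one might hope that about $r/k$ components suffice for general $k$. We show that more than $r/2$ are needed for every $k<r$, and we find the price of using fewer.

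A second aim is to answer the same question for more general parameter sets. Here the matrix problem does not reduce to the vector problem. Even a diagonal matrix can have much shorter optimal decompositions once the components are allowed to be non-diagonal.

### 1.1 Related Work

The $k$-support norm is due to Argyriou et al. (2012), and the cluster norm to Jacob et al. (2008). The sparse decomposition of a vector also appears in Cai and Zhang (2014). Applying Carathéodory's theorem to the singular values gives a decomposition with $r$ terms. Zhan (2003) notes that $r$ is the best bound for majorization that holds for all spectra at once. Our results give the right bound for each spectrum.

Sanyal et al. (2011) study Schur–Horn orbitopes, the convex hulls of the symmetric matrices with a given spectrum, and ask for the Carathéodory numbers of orbitopes. Ito and Lourenço (2016) bound Carathéodory numbers by lengths of chains of faces, which here grow linearly with $r$. Choi and Wu (1990) show that about $\log_2r$ projections of unrestricted ranks suffice to represent any positive contraction, and they also treat projections of a common rank. Theirs is the closest work to Theorem 8, although we know of no earlier formula for each fixed rank. Sums of projections equal to a multiple of the identity were classified by Kruglyak et al. (2002) and, for equal ranks, by Casazza et al. (2011).

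We borrow three ideas. Our lower bound is a form of Hoffman's (1970) inequality for the chromatic number. The reduction to vertices by convexity follows Chirivì et al. (2017), whose case corresponds to equally spaced eigenvalues. Passing a remainder from one small block to the next is the idea of the spectral tetris of Casazza et al. (2011). Lemma 9 extends their existence theorem from two eigenvalues to general spectra.

### 1.2 Contributions

- We show that the spectral $k$-support and box-norms need exactly $\max(k,r-k)+1$ components (Theorem 8).
- For every permutahedral parameter set we define an explicit index $h$, and prove that the number of components lies between $h$ and $h+2$ (Theorem 10).
- We find the loss from using fewer components in the spectral $k$-support norm, including the leading constant (Theorem 14).

### 1.3 Notation

Matrices $W$ lie in $\mathbb R^{d\times r}$ with $2\le r\le d$, after transposing if necessary. Square matrices are padded with zero rows when needed. Singular values $\sigma(W)$ and eigenvalues $\lambda(\Sigma)$ are listed in nonincreasing order. We write $\operatorname{tr}(M|E)$ for the trace of the compression of $M$ to a subspace $E$, and $1_n$ for the vector of $n$ ones.

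A *run* is a nonempty set $J=[u,v]$ of consecutive indices. The restriction of a vector $x$ to $J$ is $x_J$, its mean is $\bar x_J$, and $\mathbb R^J$ is the corresponding coordinate subspace. We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. Constants in $O(\cdot)$ are absolute.

### 1.4 Organization

Section 2 turns the question into one about eigenvalues, and Section 3 reduces it to multiples of the identity. Section 4 counts the components. Section 5 treats approximate decompositions, Section 6 gives two extensions, and Section 7 concludes. The classical results that we use are stated in the appendix.

## 2. Preliminaries

Fix a nonincreasing, nonconstant vector $\gamma\in\mathbb R^r_+$. Let $\Theta_\gamma$ be the convex hull of its permutations, and let $F(\gamma)$ be the set of nonincreasing vectors in $\Theta_\gamma$. The associated spectral $\Theta$-norm is given by
$$
\|W\|_\gamma^2=\min_{\theta\in F(\gamma)}\sum_{i=1}^r\frac{\sigma_i(W)^2}{\theta_i}. \tag{1}
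$$
Let $1\le k<r$. The choice $\gamma=(1_k,0)$ gives the spectral $k$-support norm $\|\cdot\|_{(k)}$. The choice $\gamma=(b1_k,a1_{r-k})$, with $0<a<b$, gives the spectral box-norm with budget $c=kb+(r-k)a$.

For a positive semidefinite matrix $\Gamma$, put
$$
Q(W,\Gamma)=\sup_Z\big\{2\langle W,Z\rangle-\operatorname{tr}(Z\Gamma Z^\top)\big\}.
$$
This function is jointly convex. It equals $\operatorname{tr}(W\Gamma^+W^\top)$ if the rows of $W$ lie in the range of $\Gamma$, and is infinite otherwise. Let $\mathcal U(\gamma)$ be the set of real symmetric matrices with spectrum $\gamma$.

**Definition 1.** For $m\ge1$, let
$$
\|W\|_{\gamma,m}=\inf\Big\{\sum_{\ell=1}^mQ(W_\ell,\Gamma_\ell)^{1/2}:\ \sum_{\ell=1}^mW_\ell=W,\ \Gamma_\ell\in\mathcal U(\gamma)\Big\}.
$$
The *number of components* $N(\gamma)$ is the least $m$ such that $\|W\|_{\gamma,m}=\|W\|_\gamma$ for all $W$.

For small $m$ this function need not be a norm. When $\gamma=(1_k,0)$ it becomes
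$$
\|W\|_{(k),m}=\inf\Big\{\sum_{\ell=1}^m\|W_\ell\|_F:\ \sum_{\ell=1}^m W_\ell=W,\ \operatorname{rank}W_\ell\le k\Big\}.
$$

Let $F_m(\gamma)$ be the set of spectra of convex combinations of $m$ matrices from $\mathcal U(\gamma)$. These sets are compact and increase with $m$. They lie in $F(\gamma)$ by Theorems A.2 and A.3.

**Proposition 2.** *For every $W$,*
$$
\|W\|_{\gamma,m}^2=\min_{\theta\in F_m(\gamma)}\sum_i\frac{\sigma_i(W)^2}{\theta_i}. \tag{2}
$$
*Moreover, $N(\gamma)$ is the least $m$ with $F_m(\gamma)=F(\gamma)$. In other words, it is the Carathéodory number of the orbitope $\operatorname{conv}\mathcal U(\gamma)$.*

**Proof.** Take a decomposition of $W\neq0$ with finite costs $t_\ell=Q(W_\ell,\Gamma_\ell)^{1/2}$, and discard zero terms. Put $t=\sum t_\ell$ and $\mu_\ell=t_\ell/t$. By joint convexity,
$$
Q\Big(W,\sum_\ell\mu_\ell\Gamma_\ell\Big)\le\sum_\ell\mu_\ell\, Q(W_\ell/\mu_\ell,\Gamma_\ell)=t^2 .
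$$
Conversely, let $\Sigma=\sum\mu_\ell\Gamma_\ell$ be a convex combination with $Q(W,\Sigma)<\infty$. Put
$$
Z=W\Sigma^+,\qquad W_\ell=\mu_\ell Z\Gamma_\ell. \tag{3}
$$
These components sum to $W$. Their total cost is $\sum\mu_\ell\operatorname{tr}(Z\Gamma_\ell Z^\top)^{1/2}$, which is at most $Q(W,\Sigma)^{1/2}$ by concavity of the square root. Thus $\|W\|^2_{\gamma,m}$ is the infimum of $Q(W,\Sigma)$ over all $\Sigma$ with spectrum in $F_m(\gamma)$. Theorem A.4 now gives (2).

If $F_m(\gamma)=F(\gamma)$, then (1) and (2) agree. Otherwise take $\theta\in F(\gamma)\setminus F_m(\gamma)$ and $W=\operatorname{diag}\theta$. Every $\theta'\in F(\gamma)$ has the same sum as $\theta$, so
$$
\sum_i\frac{\theta_i^2}{\theta'_i}=\sum_i\theta_i+\sum_i\frac{(\theta_i-\theta_i')^2}{\theta'_i}.
$$
Hence $\theta$ is the only minimizer in (1), and (2) is strictly larger. ∎

**Remark 3.** The vector norm needs exactly $r$ components, whatever $\gamma$ is. Indeed, the same proof with diagonal $\Gamma_\ell$ shows that $m$ components suffice if and only if the convex hulls of $m$ vertices cover $\Theta_\gamma$. This polytope has dimension $r-1$. So $m=r$ suffices by Carathéodory's theorem, while finitely many sets of smaller dimension cannot cover it. In particular, $2\le N(\gamma)\le r$.

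## 3. Reduction to Multiples of the Identity

Unlike their vector counterparts, the sets $F_m(\gamma)$ are convex.

**Lemma 4.** *The set $F_m(\gamma)$ is convex, and each of its points is attained with equal weights $1/m$. It does not change if Hermitian matrices are allowed.*

**Proof.** Let $H_m$ be the set of tuples $(\lambda(X_1),\dots,\lambda(X_m),\lambda(\sum X_\ell))$ with $X_\ell$ Hermitian. If $(x^1,\dots,x^m,y)\in H_m$, the spectra of the partial sums form a sequence $y^1=x^1,y^2,\dots,y^m=y$ with $(y^{\ell-1},x^\ell,y^\ell)\in H_2$.

Conversely, suppose that such a sequence is given. By Theorem A.1, each triple is realized by real symmetric matrices. We may conjugate each triple so that its first matrix is the partial sum already built. Hence the whole tuple is realized by real matrices. Since $H_2$ is convex, this description also shows that $H_m$ is convex.

Now $\theta\in F_m(\gamma)$ if and only if $(\mu_1\gamma,\dots,\mu_m\gamma,\theta)\in H_m$ for some probability vector $\mu$. Averaging over the cyclic shifts of $\mu$ makes it uniform. Thus $F_m(\gamma)$ is a slice of $H_m$. ∎

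A *block average* of $\gamma$ is obtained by partitioning $[1,r]$ into runs and replacing each entry by the mean of its run.

**Lemma 5.** *The set $F(\gamma)$ is the convex hull of the block averages of $\gamma$. Furthermore, $N(\gamma)\le m$ if and only if $\bar\gamma_J1_{|J|}\in F_m(\gamma_J)$ for every run $J$.*

**Proof.** Block averages clearly belong to $F(\gamma)$. Write $S_\theta(l)=\theta_1+\dots+\theta_l$. By Theorem A.3, $\theta\in F(\gamma)$ means that $S_\theta$ is concave and $S_\theta\le S_\gamma$, with equality at $0$ and $r$. Call $l$ a corner if $\theta_l>\theta_{l+1}$ or $l\in\{0,r\}$.

Suppose that $S_\theta(l)<S_\gamma(l)$ at a corner $l$, and let $l'<l<l''$ be the adjacent corners. The difference $S_\gamma-S_\theta$ is concave on $[l',l]$ and on $[l,l'']$, so it is positive strictly between $l'$ and $l''$. We can therefore add to $S_\theta$, or subtract from it, a small piecewise linear tent with feet at $l',l''$ and peak at $l$. So $\theta$ is not extreme. At an extreme point, then, $S_\theta=S_\gamma$ at every corner, and $\theta$ is a block average.

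Assume the condition on runs. Using equal weights and taking direct sums, we see that every block average lies in $F_m(\gamma)$. Convexity gives $F_m(\gamma)=F(\gamma)$.

Conversely, let $N(\gamma)\le m$, and let $\theta$ be obtained by averaging $\gamma$ over $J=[u,v]$ alone. Write $\operatorname{diag}\theta=\frac1m\sum\Gamma_\ell$ with $\Gamma_\ell\in\mathcal U(\gamma)$. For $l=u-1$ and $l=v$, the trace of this matrix on the first $l$ coordinates is $S_\gamma(l)$. Each $\Gamma_\ell$ must therefore attain the upper bound of Theorem A.2 on both subspaces. It follows that $\Gamma_\ell$ preserves $\mathbb R^J$ and has spectrum $\gamma_J$ there. Restricting to $\mathbb R^J$ proves the condition. ∎

### 3.1 A Lower Bound

Let $h(\gamma)$ be the least integer $h\ge2$ such that every run $[u,v]$ with more than $h$ entries satisfies
$$
\bar\gamma_{[u+h-1,\,v-1]}\ \le\ \bar\gamma_{[u,v]}\ \le\ \bar\gamma_{[u+1,\,v-h+1]}. \tag{4}
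$$
The right inequality says that deleting the largest entry and the $h-1$ smallest ones does not lower the mean. The left inequality is its mirror image.

**Proposition 6.** $N(\gamma)\ge h(\gamma)$.

**Proof.** Let $m=N(\gamma)$, and let $J=[u,v]$ have more than $m$ entries. By Lemma 5, $\bar\gamma_JI=\frac1m\sum\Gamma_\ell$ with $\Gamma_\ell\in\mathcal U(\gamma_J)$. Choose an $m$-dimensional subspace $E$ containing a top eigenvector of each $\Gamma_\ell$. Applying Theorem A.2 to the orthogonal complement of that eigenvector in $E$ gives
$$
\operatorname{tr}(\Gamma_\ell|E)\ge\gamma_u+\gamma_{v-m+2}+\dots+\gamma_v .
$$
The left side averages to $m\bar\gamma_J$. This is the right inequality of (4) with $h=m$. Bottom eigenvectors give the left inequality. ∎

### 3.2 Null Subspaces

A subspace $E$ is *null* for a symmetric matrix $M$ if $\langle y,Mz\rangle=0$ for all $y,z\in E$. The zero subspace is allowed. Any subspace $E$ with $\operatorname{tr}(M|E)=0$ is an orthogonal sum of null lines. Indeed, it contains one such line by continuity, and the complement of that line again has trace zero.

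**Lemma 7.** *If $\mathbb R^J$ is an orthogonal sum of $m$ null subspaces for $M=\operatorname{diag}(\gamma_J)-\bar\gamma_JI$, then $\bar\gamma_J1_{|J|}\in F_m(\gamma_J)$.*

**Proof.** Let $\Pi_1,\dots,\Pi_m$ be the projections onto these subspaces, let $\omega$ be a primitive $m$-th root of unity, and put $U=\sum_j\omega^j\Pi_j$. Then $U$ is unitary and
$$
\frac1m\sum_{\ell=1}^mU^\ell MU^{-\ell}=\sum_j\Pi_jM\Pi_j=0 .
$$
Lemma 4 converts this Hermitian average into a real one. ∎

## 4. The Number of Components

### 4.1 The $k$-Support and Box-Norms

**Theorem 8.** *Let $0\le a<b$ and $1\le k<r$. For $\gamma=(b1_k,a1_{r-k})$,*
$$
N(\gamma)=\max(k,r-k)+1 .
$$

**Proof.** If $2\le h\le r-k$, the run $[k,r]$ violates the right inequality of (4). If $2\le h\le k$, the run $[1,k+1]$ violates the left one. Proposition 6 gives the lower bound.

For the upper bound, constant runs need no argument. Consider a run with $\alpha\ge1$ entries equal to $b$ and $\beta\ge1$ entries equal to $a$, and let $M$ be as in Lemma 7. Form $\min(\alpha,\beta)$ disjoint pairs of coordinates, each with one entry of either kind. The matrix $M$ is indefinite on the plane of each pair, so each plane contains a null line. The planes are invariant and mutually orthogonal, so these lines together span a single null subspace.

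Its orthogonal complement has dimension $\max(\alpha,\beta)\le\max(k,r-k)$ and trace zero, and so splits into that many null lines. Lemmas 7 and 5 finish the proof. ∎

### 4.2 General Parameter Sets

We now show that Proposition 6 is nearly sharp for every $\gamma$. The construction removes eigenvalues from the two ends of a run, at most $h$ at a time. One vector carries the remaining trace to the next step, and two subspaces are reserved for it.

**Lemma 9.** *Let $x\in\mathbb R^n$ be nonincreasing with sum zero, let $h\ge2$, and write $s[u,v]=x_u+\dots+x_v$. Suppose that every run $[u,v]$ with more than $h$ entries satisfies*
$$
\begin{aligned}
s[u,v]\ge0&\ \Longrightarrow\ s[u+1,v-h+1]\ge0,\\
s[u,v]\le0&\ \Longrightarrow\ s[u+h-1,v-1]\le0.
\end{aligned} \tag{5}
$$
*Then $\mathbb R^n$ is an orthogonal sum of $h+2$ null subspaces for $\operatorname{diag}x$.*

**Proof.** Assume $n\ge2$. Call a run $J=[u,v]$ with sum $s$ *good* if $0\le s\le x_u$ or $x_v\le s\le0$. Adjoin a unit vector $e$ orthogonal to $\mathbb R^J$, and let
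$$
M_J=\operatorname{diag}(x_J)\oplus(-s)\quad\text{on }\mathbb R^J\oplus\mathbb Re .
$$

*Claim. If $J$ is good, this space is an orthogonal sum of $h+2$ null subspaces for $M_J$, and $e$ lies in the sum of two of them.*

The claim implies the lemma. If $x_1\ge-x_n$, take $J=[1,n-1]$, and otherwise take $J=[2,n]$. In either case $J$ is good, and $M_J$ is $\operatorname{diag}x$ with $e$ as the omitted coordinate.

We prove the claim by induction on $|J|$. Negating and reversing $x$ preserves (5), so we may assume $0\le s\le x_u$.

Suppose first that $|J|\le h+1$. Since $x_v\le s/|J|\le s\le x_u$, some unit vector $y\in\mathbb R^J$ has $\langle y,M_Jy\rangle=s$. The plane spanned by $e$ and $y$ has trace zero, and so does its complement. Splitting both into null lines gives at most $h+2$ lines, with $e$ in the span of two.

Now let $|J|\ge h+2$. We shall find a good run $J'\subset J$, with sum $s'$, such that $S=J\setminus J'$ satisfies $2\le|S|\le h$ and
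$$
(s,-s',0,\dots,0)\ \text{ is majorized by }\ x_S. \tag{6}
$$
The two vectors in (6) always have the same total, so only partial sums need checking.

*Case 1: $s[u+1,v-1]<0$.* By (5), $s[u+1,v-h+1]\ge0$. Hence some $l$ with $1\le l\le h-2$ satisfies
$$
s[u+1,v-l]<0\le s[u+1,v-l-1].
$$
Take $J'=[u+1,v-l]$. Then $x_{v-l}\le s'<0$, so $J'$ is good, and $|S|=l+1$. All entries of $x_S$ after the first are negative, so each partial sum of $x_S$ is at least its total. The vector $(s,-s',0,\dots,0)$ is nonnegative, so each of its partial sums is at most that total. This proves (6).

*Case 2: $s[u+1,v-1]\ge0$.* The run $[u+1,v]$ has more than $h$ entries and sum $s-x_u\le0$. By (5), $s[u+h,v-1]\le0$. Hence some $l$ with $1\le l\le h-1$ satisfies
$$
s[u+l,v-1]\ge0\ge s[u+l+1,v-1].
$$
Take $J'=[u+l,v-1]$. Then $0\le s'\le x_{u+l}$, so $J'$ is good, and $|S|=l+1$. The first $l$ entries of $x_S$ are nonnegative, so its proper partial sums are at least $x_u\ge s$. Those of the sorted vector $(s,0,\dots,0,-s')$ all equal $s$. This again proves (6).

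By (6) and Theorem A.3, $\mathbb R^S$ has an orthonormal basis $y,e',z_1,\dots,z_{|S|-2}$ on which the quadratic form of $M_J$ takes the values $s,-s',0,\dots,0$. The compression of $M_J$ to $\mathbb R^{J'}\oplus\mathbb Re'$ is $M_{J'}$. By induction, this space is an orthogonal sum of null subspaces $E_1,\dots,E_{h+2}$ with $e'\in E_{h+1}+E_{h+2}$. In particular,
$$
E_1,\dots,E_h\subset\mathbb R^{J'}.
$$

The rest of $\mathbb R^J\oplus\mathbb Re$ is spanned by $e$, $y$ and the $z_i$. It splits into $|S|\le h$ orthogonal null lines, namely two in the plane of $e$ and $y$, and the lines $\mathbb Rz_i$. Add these lines to distinct subspaces among $E_1,\dots,E_h$. Each line lies in $\mathbb R^S\oplus\mathbb Re$, which is invariant under $M_J$ and orthogonal to $\mathbb R^{J'}$. The enlarged subspaces are therefore still null, and $e$ lies in the sum of two of them. ∎

**Theorem 10.** *For every nonincreasing, nonconstant $\gamma\in\mathbb R^r_+$,*
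$$
h(\gamma)\le N(\gamma)\le h(\gamma)+2 .
$$

**Proof.** The lower bound is Proposition 6. For any run $J$, condition (4) implies that $x=\gamma_J-\bar\gamma_J1_{|J|}$ satisfies (5) with $h=h(\gamma)$. Apply Lemmas 9, 7 and 5. ∎

Adding a constant to $\gamma$ only translates the orbitope, so the theorem covers all Schur–Horn orbitopes other than single points. The next bound should be compared with the $r$ components that the vector norm needs.

**Corollary 11.** *If all gaps $\gamma_i-\gamma_{i+1}$ lie in $[\delta,\kappa\delta]$ for some $\delta>0$, then $N(\gamma)\le\lceil\sqrt{2\kappa}\rceil+3$ in every dimension.*

**Proof.** Let $h=\lceil\sqrt{2\kappa}\rceil+1$. Take a run of length $n>h$, relabel it $[1,n]$, and put $D=\{1\}\cup[n-h+2,n]$. Summation by parts gives
$$
\sum_{i\in D}\gamma_i-h\bar\gamma_{[1,n]}=\sum_{i<n}c_i(\gamma_i-\gamma_{i+1}),\qquad c_i=|D\cap[1,i]|-\frac{hi}n .
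$$
Evaluating this identity at $\gamma_i=-i$ shows that $\sum c_i=-(h-2)(n-h)/2$. A coefficient is positive only if $i<n/h$, and is then at most $1-h/n$. So the positive coefficients sum to at most $(n-h)/h$. The displayed quantity is therefore at most
$$
\delta(n-h)\Big(\frac{\kappa-1}{h}-\frac{h-2}2\Big)\le0 .
$$
This is the right inequality of (4), and the left follows by symmetry. Now apply Theorem 10. ∎

**Remark 12.** The lower bound is not always exact. For $\gamma=(3,3,1,0,0)$, a direct check gives $h(\gamma)=3$. Any three planes in $\mathbb R^5$ admit a nontrivial relation $v_1+v_2+v_3=0$, with one vector from each. It follows that some plane $E$ contains a nonzero vector of each of the three. Apply this to the top eigenspaces of $\Gamma_1,\Gamma_2,\Gamma_3\in\mathcal U(\gamma)$. Then $\operatorname{tr}(\Gamma_\ell|E)\ge3>14/5$ for each $\ell$, so no convex combination equals $\frac75I$. Hence $N(\gamma)\ge4$.

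## 5. Approximation with Fewer Components

In this section $\gamma=(1_k,0)$, and we write $F_m$ and $F$ for the corresponding sets. If $mk<r$, matrices of full rank have no decomposition at all. For larger $m$, the loss comes from the following constraint.

**Lemma 13.** *Let $1\le j\le k$ and $q=k-j$, and suppose that $q+mj\le r$. Every $\theta\in F_m$ satisfies $\theta_{q+1}+\dots+\theta_{q+mj}\ge j$.*

**Proof.** Write $\operatorname{diag}\theta$ as an average of $m$ projections of rank $k$. The range of each meets $\mathbb R^{[q+1,r]}$ in dimension at least $j$. Choose a subspace $E\subset\mathbb R^{[q+1,r]}$ of dimension $mj$ containing a $j$-dimensional subspace of every range. Then $\operatorname{tr}(\operatorname{diag}\theta|E)\ge j$. Apply Theorem A.2 within $\mathbb R^{[q+1,r]}$. ∎

We shall also use the formula of Argyriou et al. (2012) in the following form. A vector $w\ge0$ with more than $k$ nonzero entries can be scaled so that $\sum_i\min(w_i,1)=k$, and then
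$$
\|w\|_{(k)}^2=k+\sum_i(w_i^2-1)_+ . \tag{7}
$$

**Theorem 14.** *Let $1\le k<r$ and $\rho=r/(mk)\le1$. Then*
$$
\sup_{W\ne0}\frac{\|W\|_{(k),m}}{\|W\|_{(k)}}=1+\Big(\frac32-\sqrt2\Big)\rho+O\Big(\rho^2+\frac1m+\frac1k\Big).
$$

The error term is $o(\rho)$ when $1\ll r/k\ll m\ll r$.

**Proof.** *Lower bound.* Let $t_0=\sqrt2-1$ and $j=\lfloor t_0r/m\rfloor\le k$. If $j=0$ or $r\le2k$, then $\rho=O(1/k+1/m)$, and it suffices that the ratio is at least one. Otherwise put $q=k-j$, $n=r-q$ and $t=mj/n$. Since $n>r/2$, we have $t<1$. Let $W$ have singular values
$$
w=\Big(\sqrt2\,1_q,\ \frac jn1_n\Big).
$$
Using $\theta=(1_q,\frac jn1_n)$ in (1) gives $\|W\|_{(k)}^2\le2q+j\le2k$.

Take any $\theta\in F_m$. Divide the indices into the first $q$, the next $mj$, and the rest. Let $A$ and $B$ be the sums of $\theta$ over the last two groups. Lemma 13 gives $A\ge j$. Apply $w_i^2/\theta_i\ge2cw_i-c^2\theta_i$, with $c=\sqrt2$, $t$ and $\sqrt2$ on the three groups. We obtain
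$$
\begin{aligned}
\sum_i\frac{w_i^2}{\theta_i}&\ge\big[4q-2(k-A-B)\big]+\big[2t^2j-t^2A\big]+\big[2\sqrt2(1-t)j-2B\big]\\
&\ge2q+j+j(1-t)(2\sqrt2-1-t).
\end{aligned}
$$
By (2), the squared ratio is at least $1+\frac j{2k}(1-t)(2\sqrt2-1-t)$. Here $j/k=t_0\rho+O(1/k)$ and $t=t_0+O((m+k)/r)$. The expression is thus $1+(3-2\sqrt2)\rho+O(1/m+1/k)$. Taking square roots gives the lower bound.

*Upper bound.* Let $w=\sigma(W)$. Cutting $w$ into consecutive blocks of length $k$ uses at most $m$ components. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
$$
\|W\|_{(k),m}\le\|w\|_2+\|w\|_1/\sqrt k\le2\|W\|_{(k)} .
$$
We may therefore assume $\rho\le1/2$ and $m\ge12$. Put $h=m-\lceil r/k\rceil-2$. Then $h\ge m/4$ and $m/h=1+O(\rho+1/m)$.

If $W$ has rank at most $k$, the ratio is one. Otherwise scale $w$ as in (7), and put $\nu=\|w\|_{(k)}\ge\sqrt k$ and $\theta=\min(w,1)\in F$. By Lemma 5, $\theta$ is a convex combination of block averages $\theta'$. Each of these equals one wherever $\theta$ does. So $w$ is a convex combination of the nonincreasing vectors $w'=\theta'+(w-\theta)$.

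Since $F_m$ is convex, the right side of (2) is convex in the vector of singular values. It therefore suffices to bound $\|\operatorname{diag}w'\|_{(k),m}/\nu$. If $\theta'=\gamma$, this ratio is one. Otherwise, for some $0<j<n\le r$,
$$
\theta'=\Big(1_{k-j},\frac jn1_n,0\Big),\qquad w'=\Big(y,\frac jn1_n,0\Big),\qquad\|y\|_2^2=\nu^2-j,
$$
where the last identity follows from (7). There are three cases.

*Case 1: $1/h\le j/n\le1-1/h$.* Let $x$ have $j$ entries $1-j/n$ followed by $n-j$ entries $-j/n$. We check (5) for a run with nonnegative sum. If the run has at least $h-1$ negative entries, the deleted entries sum to $1-hj/n\le0$. If it has fewer, only positive entries remain. The other implication is symmetric. Lemmas 9 and 7 give $\theta'\in F_{h+2}\subset F_m$, so the ratio is at most one.

*Case 2: $j/n>1-1/h$.* Since $h(n-j)<n$, we can choose $h$ disjoint sets of size $n-j$ at the end of the middle block. Removing any one of them from the support of $w'$ leaves $k$ coordinates. The average of the $h$ resulting coordinate projections equals one on the first block and is at least $1-1/h$ on the middle block. By (2), the squared ratio is at most $(1-1/h)^{-1}=1+O(1/m)$.

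*Case 3: $j/n<1/h$.* Put $t=hj/n<1$. Use $h$ components, each made of $y/h$ and $j$ new entries of the middle block. Their total norm is
$$
\sqrt{\|y\|_2^2+t^2j}\ \le\ \nu-\frac{(1-t^2)j}{2\nu}.
$$
Cover the other $n-hj$ entries by $\lceil(n-hj)/k\rceil\le\lceil r/k\rceil$ components of at most $k$ entries each. Their total norm is at most $(1-t)j/\sqrt k+\sqrt k/h$. With $z=\sqrt k/\nu\le1$, the ratio is at most
$$
1+\frac1h+\frac jk\Big[(1-t)z-\frac{1-t^2}2z^2\Big]\ \le\ 1+\frac1h+\frac r{2hk}\cdot\frac{t(1-t)}{1+t}.
$$
Here we maximized over $z$ and used $j\le tr/h$. Finally,
$$
\frac{t(1-t)}{1+t}=3-(1+t)-\frac2{1+t}\le3-2\sqrt2,
$$
and $r/(hk)=\rho+O(\rho^2+1/m)$. ∎

## 6. Extensions

### 6.1 Spectral $(k,p)$-Support Norms

McDonald et al. (2015) also introduce the spectral $(k,p)$-support norm, in which a component of rank at most $k$ costs $\|\sigma(W_\ell)\|_p$. See Grussler and Giselsson (2018) for a wider class of such norms.

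**Proposition 15.** *Let $1<p\le\infty$. Every matrix has an optimal decomposition for the spectral $(k,p)$-support norm with $N=\max(k,r-k)+1$ components, and some matrix has none with fewer.*

**Proof.** We may assume that $W=\operatorname{diag}w$ has rank above $k$, with $w$ nonincreasing and scaled as in (7). Let $q$ be the number of entries exceeding one. Put $\theta=\min(w,1)$ and $\hat w=(w_1,\dots,w_q,1_{k-q},0)$.

By Theorem 8 and Lemma 4, $\operatorname{diag}\theta=\frac1N\sum P_\ell$ for projections $P_\ell$ of rank $k$. Each of them fixes the first $q$ coordinate vectors. The matrices $(P_\ell+\operatorname{diag}(w-\theta))/N$ therefore have singular values $\hat w/N$. They sum to $W$ at total cost $\|\hat w\|_p$.

For any other decomposition, $s=\sum\sigma(W_\ell)$ has at most $k$ nonzero entries and weakly majorizes $w$. Its partial sums dominate those of $\hat w$ up to index $q$ and from index $k$ on. By concavity they also do so in between. The cost is thus at least $\|s\|_p\ge\|\hat w\|_p$, so our decomposition is optimal.

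For the lower bound, take $W=\operatorname{diag}\theta$ with $\theta\in F\setminus F_{N-1}$. As an average of projections of rank $k$, it has norm at most $k^{1/p}$. Every decomposition satisfies
$$
k=\sum_\ell\langle I,W_\ell\rangle\le\sum_\ell\|\sigma(W_\ell)\|_1\le k^{1-1/p}\sum_\ell\|\sigma(W_\ell)\|_p .
$$
For an optimal one, equality holds throughout. Each $W_\ell$ is then a nonnegative multiple of a projection of rank $k$, and the multiples sum to one. So there are at least $N$ components. ∎

### 6.2 Factorized Regularizers

Write $W=UV^\top$, where $U$ and $V$ each consist of $m$ blocks of $k$ columns, and define
$$
R_m(W)=\inf\Big\{m\sum_{\ell=1}^m\|U_\ell V_\ell^\top\|_F^2:\ UV^\top=W\Big\}.
$$
Up to a scalar factor, this is the penalty induced by dropping blocks of hidden units in a linear network. Pal et al. (2020) relate it to the squared spectral $k$-support norm by letting the width vary. For $k=1$, width $r$ gives exactly the squared trace norm (Mianjy et al., 2018). For larger blocks the required width can be quadratic in $r$.

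**Corollary 16.** *We have $R_m=\|\cdot\|_{(k),m}^2$. Hence $R_m$ is the squared spectral $k$-support norm if and only if the width $mk$ is at least $k(\max(k,r-k)+1)$.*

**Proof.** The Cauchy–Schwarz inequality gives $R_m\ge\|\cdot\|^2_{(k),m}$. Conversely, by Lemma 4 an optimal $\Sigma$ in the proof of Proposition 2 can be written with equal weights. The components (3) then satisfy $m\sum\|W_\ell\|_F^2=Q(W,\Sigma)$. Now apply Theorem 8. ∎

## 7. Conclusion

For the spectral $k$-support and cluster norms, the $r$ components inherited from the vector case can be reduced to $\max(k,r-k)+1$ and no further. In the range $1\ll r/k\ll m\ll r$, the worst case loss for the spectral $k$-support norm is inversely proportional to the width of the factorization, with an explicit constant. Other permutahedral parameter sets can need far fewer components, and Theorem 10 identifies their number to within two. Both $N=h$ and $N>h$ occur. We have not determined whether $N=h+2$ ever does.

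## Appendix A

The first result follows from the solution of Horn's problem by Klyachko and by Knutson and Tao; see Fulton (2000), which includes the real case. The others can be found in Marshall and Olkin (1979).

**Theorem A.1.** *The triples $(\lambda(X),\lambda(Y),\lambda(X+Y))$, for Hermitian matrices $X,Y$ of a given size, form a convex polyhedral cone. Every such triple is attained by real symmetric matrices.*

**Theorem A.2 (Ky Fan).** *If $M$ is symmetric and $\dim E=l$, then $\operatorname{tr}(M|E)$ lies between the sum of the $l$ smallest and the sum of the $l$ largest eigenvalues of $M$. If it equals the latter, $E$ is spanned by eigenvectors for the $l$ largest eigenvalues.*

**Theorem A.3 (Rado; Schur and Horn).** *For $x,y\in\mathbb R^n$, the following are equivalent:*

1. *$y$ is majorized by $x$, that is, the totals agree and, for each $l$, the $l$ largest entries of $y$ sum to at most the $l$ largest entries of $x$;*
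2. *$y$ is a convex combination of permutations of $x$;*
3. *$y$ is the diagonal of a real symmetric matrix with spectrum $x$.*

**Theorem A.4.** *If $\Sigma$ is positive semidefinite, then $Q(W,\Sigma)\ge\sum_i\sigma_i(W)^2/\lambda_i(\Sigma)$. Equality holds when $\Sigma$ and $W^\top W$ have a common ordered eigenbasis.*

For invertible $\Sigma$, this is the inequality $\operatorname{tr}(AB)\ge\sum_i\lambda_i(A)\lambda_{r+1-i}(B)$ with $A=W^\top W$ and $B=\Sigma^{-1}$. The general case follows by applying it to $\Sigma+\varepsilon I$ and letting $\varepsilon\downarrow0$.
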